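# Local minimizers of the quasi-optimality function in Tikhonov method: the sharp logarithmic factor and its removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of linear problems in Hilbert spaces when the noise level is unknown. Raus and Hämarik proved that on a geometric grid $\alpha_0>\dots>\alpha_N$ some local minimizer of the quasi-optimality function attains the best sum of approximation error and propagated noise, up to a factor of order $\ln(\alpha_0/\alpha_N)$. We reduce this factor to order $\sqrt{\ln(\alpha_0/\alpha_N)}$ without further assumptions. The new order is sharp, as is the resulting rate for source-like solutions. We then characterize the operators for which, on all sufficiently fine grids, the factor is bounded independently of the data and of $N$: their spectrum must have regularly recurring gaps on the logarithmic scale. Finally, for every operator and every $\tau>0$ we construct from the data a set of parameters for which the factor is $1+\tau$. For each data vector, this set is no larger than any set of approximate solutions that guarantees the factor $\tau/4$.

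## 1. Introduction

Let $H,F$ be real Hilbert spaces and $A\in\mathcal L(H,F)$, $A\ne0$. The unknown is the solution $u_*\in\mathcal N(A)^\perp$ of

$$Au=f_*,\qquad f_*\in\mathcal R(A),$$

and only a perturbed right-hand side $f\in F$ is available. For $\alpha>0$ put

$$u_\alpha=(\alpha I+A^*A)^{-1}A^*f,\qquad u^+_\alpha=(\alpha I+A^*A)^{-1}A^*f_* .$$

If $\|f-f_*\|\le\delta$, the error $e(\alpha):=\|u_\alpha-u_*\|$ satisfies $e(\alpha)\le e_1(\alpha)\le e_2(\alpha,\delta)$ (see [4]), where

$$e_1(\alpha):=\|u_\alpha^+-u_*\|+\|u_\alpha-u_\alpha^+\|,\qquad e_2(\alpha,\delta):=\|u_\alpha^+-u_*\|+\frac{\delta}{2\sqrt\alpha}.$$

For an ill-posed problem, no choice of $\alpha$ that ignores $\delta$ converges for all noise [1]. Raus and Hämarik [10, 11] found that a useful guarantee survives if several candidates are allowed. They took the set $L_{\min}$ of local minimizers of the quasi-optimality function

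$$\psi_{\rm Q}(\alpha):=\alpha\Big\|\frac{du_\alpha}{d\alpha}\Big\|=\alpha\|(\alpha I+A^*A)^{-2}A^*f\|$$

on the grid $\Omega=\{\alpha_j=\alpha_0q^j:\ j=0,\dots,N\}$, where $0<q<1$ and $N\ge1$. Write

$$h:=\ln q^{-1},\qquad c_q:=(q^{-1}-1)/h,\qquad D:=\ln(\alpha_0/\alpha_N)=Nh .$$

Their main result [11, Theorem 3] is

$$\min_{\alpha\in L_{\min}}e(\alpha)\le q^{-1}C\min_{\alpha_N\le\alpha\le\alpha_0}e_1(\alpha),\qquad C\le 1+c_qD. \tag{1}$$

For source-like solutions it leads to the rate $|\ln\delta|\,\delta^{p/(p+1)}$, $0<p\le2$. To our knowledge, (1) is the best known estimate for $L_{\min}$ that holds for arbitrary operators, solutions and noise.

We improve it in three ways.

- We prove $C\le1+\sqrt{6c_qD}$. If the grid runs from $\|A\|^2$ down to about $(\delta/(2\|u_*\|))^2$, the rate becomes $|\ln\delta|^{1/2}\delta^{p/(p+1)}$. Both orders are sharp, and the constant $6$ in the bound for $C$ is asymptotically exact as $q\to1$.
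- Let $\alpha_0=\|A\|^2$. On sufficiently fine grids, $L_{\min}$ admits a factor independent of the data and of $N$ if and only if the logarithm of the spectrum of $A^*A$ is porous. Geometrically decaying eigenvalues have this property. For eigenvalues $j^{-r}$, the worst-case factor has exact order $\sqrt D$.
- For every operator we construct a candidate set with any prescribed factor $1+\tau$. It has at most $|L_{\min}|+1+6c_qD/\tau^2$ elements. For each $f$, no smaller subset of $H$ guarantees the factor $\tau/4$.

Section 2 recalls known rules and fixes the terminology. The improved estimate is proved in Section 3, and Section 4 gives a test problem showing its sharpness. Section 5 treats the role of the spectrum. In Section 6 we construct the new candidate set.

## 2. Rules for parameter choice and sets of candidates

### 2.1. The case of known noise level

When $\delta$ is given, the modified discrepancy principle and the monotone error rule produce one parameter whose error is at most a constant times $\inf_\alpha e_2(\alpha,\delta)$; see [9]. We aim at the same accuracy for the best member of a small set found without $\delta$.

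### 2.2. The case of unknown noise level

The quasi-optimality criterion selects the global minimizer of $\psi_{\rm Q}$. Its convergence theory needs conditions on the spectral distribution of the noise [6, 7, 8] or a stochastic model [2]. Our theorems, like (1), use neither.

If $A^*f=0$, then all $u_\alpha$ vanish and there is nothing to choose. We therefore assume $A^*f\neq0$, so that $\psi_{\rm Q}>0$. Put $\psi_j:=\psi_{\rm Q}(\alpha_j)$ and, as in [10, 11],

$$T(\alpha,\beta):=\|u_\alpha-u_\beta\|/\psi_{\rm Q}(\beta).$$

Split $\psi_0,\dots,\psi_N$ into maximal blocks of equal consecutive values. A block is a *valley* if every value adjacent to it is larger. The set $L_{\min}$ consists of the smallest parameter of each valley, and $K:=|L_{\min}|$.

For $\alpha,\beta\in\Omega$ we say that $\beta$ *descends* to $\alpha$ if $\psi_{\rm Q}$ does not increase along the grid points leading from $\beta$ to $\alpha$. Every $\beta\in\Omega$ descends to some $m\in L_{\min}$. This is clear if $\beta$ lies in a valley. Otherwise, move towards a smaller value adjacent to the block of $\beta$ and continue while the values do not increase. The last block traversed is a valley. Define

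$$C:=1+\max\{T(m,\beta):\ m\in L_{\min},\ \beta\in\Omega\text{ descends to }m\}.$$

When neighbouring values $\psi_j$ are distinct, these are exactly the set $L_{\min}$ and the a posteriori constant $C$ of [11].

Fix the data $f$. We call a finite set $V\subset H$ *$c$-pseudooptimal* if

$$\min_{v\in V}\|v-u_*\|\le c\min_{\alpha\in\Omega}e_1(\alpha)\qquad\text{for every }u_*\in\mathcal N(A)^\perp ,$$

where $e_1$ is formed with $f_*=Au_*$. A set of parameters is identified with the set of corresponding elements $u_\alpha$. Let $\Gamma(A,\Omega)$ be the least $c$ such that $L_{\min}$ is $c$-pseudooptimal for all data $f$.

## 3. Error at the local minimum points of $\psi_{\rm Q}(\alpha)$

We work on the logarithmic scale. Put

$$\phi(x):=\frac{\mathrm e^x}{1+\mathrm e^x},\qquad \kappa(x):=\phi(x)^2(1-\phi(x))^2=\frac{\mathrm e^{2x}}{(1+\mathrm e^x)^4}=\frac1{16\cosh^4(x/2)} .$$

The function $\kappa$ is even and decreases on $[0,\infty)$. Direct calculation gives $\int_{\mathbb R}\kappa=1/6$ and

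$$\kappa(x)\le \mathrm e^{2x},\qquad \kappa'(x)=-2\tanh(x/2)\,\kappa(x),\qquad |\kappa''(x)|=\big|4-5\cosh^{-2}(x/2)\big|\,\kappa(x)\le4\kappa(x). \tag{2}$$

Let $E_\lambda$ be the spectral family of $A^*A$. Let $\mu$ be the image of the measure $\lambda^{-2}d\|E_\lambda A^*f\|^2$, $\lambda>0$, under the map $s=\ln\lambda$. It is carried by

$$\Sigma:=\{\ln\lambda:\ \lambda>0\text{ belongs to the spectrum of }A^*A\}.$$

Since $A^*f\perp\mathcal N(A)$, the spectral theorem gives

$$\|u_\alpha-u_\beta\|^2=\int\big(\phi(s-\ln\alpha)-\phi(s-\ln\beta)\big)^2d\mu(s), \tag{3}$$

$$\Psi(t):=\psi_{\rm Q}(\mathrm e^t)^2=\int\kappa(t-s)\,d\mu(s). \tag{4}$$

By (2) we may differentiate under the integral sign, and

$$|(\ln\Psi)'(t)|\le2. \tag{5}$$

The first lemma expresses pseudooptimality in terms of the data alone. Its first part is the argument of [10, 11].

**Lemma 1.** *Let $V\subset H$ be finite.*

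*(i) If for every $\beta\in\Omega$ some $v\in V$ satisfies $\|v-u_\beta\|\le\tau\psi_{\rm Q}(\beta)$, then $V$ is $(1+\tau)$-pseudooptimal.*

*(ii) If $V$ is $c$-pseudooptimal, then for every $\beta\in\Omega$ some $v\in V$ satisfies $\|v-u_\beta\|\le2c\,\psi_{\rm Q}(\beta)$.*

*Proof.* Let $X=A^*A(\beta I+A^*A)^{-1}$. Then $0\le X\le I$, $u_\beta^+=Xu_*$ and $\psi_{\rm Q}(\beta)=\|(I-X)u_\beta\|$. The identity

$$(I-X)u_\beta=X(u_*-u_\beta^+)+(I-X)(u_\beta-u_\beta^+) \tag{6}$$

shows that $\psi_{\rm Q}(\beta)\le e_1(\beta)$. In (i) we therefore have $\|v-u_*\|\le\tau\psi_{\rm Q}(\beta)+e(\beta)\le(1+\tau)e_1(\beta)$, and we minimize over $\beta$.

For (ii), take $u_*=u_\beta$, which belongs to $\mathcal N(A)^\perp$. Then $u_*-u_\beta^+$ and $u_\beta-u_\beta^+$ both equal $(I-X)u_\beta$. Hence $\min_\Omega e_1\le e_1(\beta)=2\psi_{\rm Q}(\beta)$. ∎

In [11] the increments $u_{\alpha_l}-u_{\alpha_{l+1}}$ are added by the triangle inequality. However, increments on distant scales are almost orthogonal, as in Littlewood–Paley theory, so one can add their squares.

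**Lemma 2.** *For $0<\alpha<\beta$,*

$$\|u_\alpha-u_\beta\|^2\le6\int_\alpha^\beta\psi_{\rm Q}(\gamma)^2\,\frac{d\gamma}{\gamma}. \tag{7}$$

*For $0\le i<j\le N$,*

$$\|u_{\alpha_i}-u_{\alpha_j}\|^2\le3(q^{-1}-1)\sum_{l=i}^{j-1}(\psi_l^2+\psi_{l+1}^2). \tag{8}$$

*In particular, if $\beta\in\Omega$ descends to $\alpha\in\Omega$ in $n$ steps, then*

$$T(\alpha,\beta)^2\le6(q^{-1}-1)\,n. \tag{9}$$

*Proof.* Fix $s$ and put $a=\phi(s-\ln\beta)$, $b=\phi(s-\ln\alpha)$, $d=b-a$, $z=(a+b)/2$. Since $\phi'=\phi(1-\phi)$, the substitution $x=\phi(s-t)$ gives

$$\int_{\ln\alpha}^{\ln\beta}\kappa(s-t)\,dt=\int_a^bx(1-x)\,dx=d\Big(z(1-z)-\frac{d^2}{12}\Big).$$

Here $d/2\le z\le1-d/2$, so $z(1-z)\ge d/2-d^2/4$. The integral is thus at least $d^2(1/2-d/3)\ge d^2/6$. Integration with respect to $\mu$, together with (3) and (4), yields (7).

Next, divide $[\ln\alpha_{l+1},\ln\alpha_l]$ into halves and apply (5) on each half, starting from its grid endpoint. The integral of $\Psi$ over the whole interval is at most

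$$(\psi_l^2+\psi_{l+1}^2)\int_0^{h/2}\mathrm e^{2x}dx=\tfrac12(q^{-1}-1)(\psi_l^2+\psi_{l+1}^2).$$

This proves (8). Along a descent from $\beta$ all values $\psi_l$ are at most $\psi_{\rm Q}(\beta)$, which gives (9). ∎

**Theorem 3.** *(i) For arbitrary $A$, $f$, $u_*$ and $\Omega$,*

$$\min_{\alpha\in L_{\min}}e(\alpha)\le C\min_{\alpha\in\Omega}e_1(\alpha)\le q^{-1/2}C\min_{\alpha_N\le\alpha\le\alpha_0}e_1(\alpha),\qquad C\le1+\sqrt{6c_q\ln\frac{\alpha_0}{\alpha_N}} . \tag{10}$$

*(ii) Suppose that $\|f-f_*\|\le\delta$, $0<\delta\le\|A\|\|u_*\|$, $\alpha_0=\|A\|^2$ and*

$$\alpha_N\le\Big(\frac{\delta}{2\|u_*\|}\Big)^2. \tag{11}$$

*Then*

$$\min_{\alpha\in L_{\min}}e(\alpha)\le2q^{-1/2}C\inf_{\alpha>0}e_2(\alpha,\delta). \tag{12}$$

*If in addition $u_*=(A^*A)^{p/2}v$ with $\|v\|\le\rho$ and $0<p\le2$, then*

$$\min_{\alpha\in L_{\min}}e(\alpha)\le3q^{-1/2}C\,\rho^{\frac1{p+1}}\delta^{\frac p{p+1}}. \tag{13}$$

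*If $N$ is the least index satisfying (11), then in (12) and (13)*

$$C\le1+\Big(6c_q\Big(h+2\ln\frac{2\|A\|\|u_*\|}{\delta}\Big)\Big)^{1/2}.$$

*Proof.* (i) Every $\beta\in\Omega$ descends to a local minimizer, so Lemma 1(i) gives the first inequality. A descent has at most $N$ steps, and $(q^{-1}-1)N=c_qD$. Hence (9) gives the bound for $C$.

When $\alpha$ is replaced by $\alpha'$, the multipliers $\alpha/(\alpha+\lambda)$ and $1/(\alpha+\lambda)$ grow by at most the factor $\max\{\alpha/\alpha',\alpha'/\alpha\}$. The same is then true of $e_1$. For each $\alpha\in[\alpha_N,\alpha_0]$, some $\alpha'\in\Omega$ makes this factor at most $q^{-1/2}$. This proves the second inequality.

(ii) Let $b(\alpha)=\|u_\alpha^+-u_*\|$. This function is nondecreasing and bounded by $\|u_*\|$. For $\alpha<\alpha_N$, condition (11) gives $b(\alpha_N)\le\delta/(2\sqrt{\alpha_N})$, and so

$$e_2(\alpha_N,\delta)\le\delta/\sqrt{\alpha_N}\le2e_2(\alpha,\delta).$$

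For $\alpha>\alpha_0$ we have $b(\alpha)\ge b(\alpha_0)\ge\|u_*\|/2\ge\delta/(2\sqrt{\alpha_0})$, and so

$$e_2(\alpha_0,\delta)\le2b(\alpha)\le2e_2(\alpha,\delta).$$

Thus the minimum of $e_2$ on $[\alpha_N,\alpha_0]$ is at most twice its infimum on $(0,\infty)$. Now (12) follows from (10).

Under the source condition, $b(\alpha)\le\rho\alpha^{p/2}$. Taking $\alpha=(\delta/\rho)^{2/(p+1)}$ in (12) gives (13). If $N$ is minimal, then $\alpha_N>q(\delta/(2\|u_*\|))^2$, which gives the last assertion. ∎

**Remark 4.** The new bound for $C$ is smaller than the one in (1) as soon as $c_qD>6$. For the grid used in the experiments of [11], with $q=0.95$ and $\alpha_0/\alpha_N\approx10^{18}$, it falls from about $43.5$ to less than $17$. The largest value of $C$ reported there is $13.72$.

**Remark 5.** The threshold in (11) is the value of $\alpha_N$ used in the proof of [11, Theorem 3(i)]. The statement of that theorem has $\alpha_N=\alpha_0(\delta/\|f_*\|)^2$ instead, and this value can be too large. Indeed, take $A=\operatorname{diag}(1,\sigma)$, $u_*=(0,1)$ and $f-f_*=(\sigma^{3/2},0)$ with $\sigma\to0$. The stated value is then $\alpha_N=\sigma$. We have $e(\alpha)\ge1/2$ for all $\alpha\ge\sigma$, whereas $e_2(\sigma^{5/2},\sigma^{3/2})=O(\sigma^{1/4})$.

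## 4. On a test problem and the sharpness of the estimates

Fix $q\in(0,1)$. Let $H=F=\ell^2(\mathbb N_0)$, $A=\operatorname{diag}(q^{j/2})_{j\ge0}$ and $\alpha_0=1=\|A\|^2$. Consider the data

$$f=(w_jq^{j/2})_{j\ge0},\qquad w_0=1,\quad w_j=\varepsilon\ \ (j\ge1),\qquad 0<\varepsilon^2<1-\cosh^{-4}(h/2). \tag{14}$$

**Theorem 6.** *For the data (14), $L_{\min}=\{\alpha_N\}$ for every $N$. Moreover, the following statements hold.*

*(i) For fixed $\varepsilon$ and $N\to\infty$, both $C$ and $2\Gamma(A,\Omega)$ are at least*

$$(1-o(1))\sqrt{\frac{6D}{1+3h/8}} .$$

*(ii) For each $p\in(0,2]$ there are $\rho,a>0$ and a sequence of problems with this operator and $\delta=\|f-f_*\|\to0$ with the following properties. All assumptions of Theorem 3(ii) hold, including the source condition, $N$ is the least index satisfying (11), and*

$$\min_{\alpha\in L_{\min}}e(\alpha)\ge a\,|\ln\delta|^{1/2}\delta^{\frac p{p+1}} .$$

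*(iii) There is $a_q>0$ such that, for fixed $\varepsilon$ and all large $N$, every $c$-pseudooptimal set for the data (14) has at least $a_qN/(1+c^2)$ elements.*

*Proof.* The measure $\mu$ has mass $w_j^2$ at the point $-jh$. By (4),

$$\psi_i^2=\kappa(ih)+\varepsilon^2\sum_{j\ge1}\kappa((j-i)h).$$

Since $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$, we obtain

$$\psi_i^2-\psi_{i+1}^2=(1-\varepsilon^2)\kappa(ih)-\kappa((i+1)h)\ge\big(1-\varepsilon^2-\cosh^{-4}(h/2)\big)\kappa(ih)>0 .$$

So $\alpha_N$ is the only local minimizer, and every grid point descends to it. Comparison of the sum with $\int\kappa$ gives

$$\psi_i^2\le q^{2i}+\varepsilon^2S,\qquad S:=\frac1{6h}+\frac1{16}. \tag{15}$$

The $j$-th coordinate of $u_{\alpha_i}$ is $w_j\phi((i-j)h)$. For $i<j\le l$, the $j$-th coordinate of $u_{\alpha_l}-u_{\alpha_i}$ is therefore $\varepsilon d_j$ with $d_j\ge1-q^{l-j}-q^{j-i}$. Summing the inequalities $d_j^2\ge2d_j-1$, we get

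$$\|u_{\alpha_l}-u_{\alpha_i}\|^2\ge\varepsilon^2\Big(l-i-\frac4{1-q}\Big),\qquad 0\le i<l. \tag{16}$$

(i) Take $i=\lceil\sqrt N\rceil$ and $l=N$. By (15) and (16),

$$T(\alpha_N,\alpha_i)^2\ge(1-o(1))\frac NS=(1-o(1))\frac{6D}{1+3h/8}.$$

We have $C\ge T(\alpha_N,\alpha_i)$ by definition, and $2\Gamma(A,\Omega)\ge T(\alpha_N,\alpha_i)$ by Lemma 1(ii).

(ii) Let $i\to\infty$, $\varepsilon=q^{ip/2}$ and $u_*=(w_0,\dots,w_i,0,0,\dots)$. The condition on $\varepsilon$ in (14) holds for large $i$. The source condition holds with $\rho^2=1+(1-q^p)^{-1}$, and $1\le\|u_*\|\le\rho$. Furthermore,

$$\delta^2=\|f-Au_*\|^2=q^{i(p+1)+1}/(1-q).$$

Hence $\varepsilon\asymp\delta^{p/(p+1)}$, $N=(p+1)i+O(1)$ and $N-i\asymp|\ln\delta|$. The coordinates of $u_{\alpha_N}-u_*$ with $i<j\le N$ are at least $\varepsilon/2$. Thus $e(\alpha_N)\ge\frac\varepsilon2\sqrt{N-i}$, as required.

(iii) Choose $i_0$ with $q^{2i_0}\le\varepsilon^2S$, and let $n$ be the least integer exceeding $32c^2S+4/(1-q)$. By (15) and Lemma 1(ii), a $c$-pseudooptimal set meets each closed ball of radius $2c\varepsilon\sqrt{2S}$ centred at $u_{\alpha_i}$, where $i=i_0,i_0+n,i_0+2n,\dots$ and $i\le N$. These balls are disjoint by (16). For $N\ge2i_0$ there are at least $N/(2n)$ of them. ∎

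Letting first $N\to\infty$ and then $q\to1$, we see that the constant $6$ in (10) cannot be lowered in the bound for $C$. In the same limit, $\sup_A\Gamma(A,\Omega)$ is determined up to a factor $2$. By (iii), in the worst case no other set with only $K$ elements can improve the order $\sqrt D$.

## 5. Gaps in the spectrum and the size of the factor

In Section 4 the function $\psi_{\rm Q}$ was almost constant on a long part of the grid. We now determine which operators permit this on fine grids.

Let $0<g\le\ell$. We call $\Sigma$ *$(g,\ell)$-porous* if every closed interval of length $\ell$ contains an open interval of length $g$ disjoint from $\Sigma$. We call it *porous* if this holds for some $g$ and $\ell$.

The first lemma shows that a gap forces $\psi_{\rm Q}$ to vary by a definite amount. It is related to Wiener's Tauberian theorem, but a moment argument suffices.

**Lemma 7.** *For every $g>0$ there is $\eta>0$, depending only on $g$, such that $(t_0-g/2,t_0+g/2)\cap\Sigma=\emptyset$ implies*

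$$\max_{|t-t_0|\le g/2}|\ln\Psi(t)-\ln\Psi(t_0)|\ge2\eta .$$

*Proof.* Let $\nu$ be the image of the probability measure $\kappa(t_0-s)\,d\mu(s)/\Psi(t_0)$ under the map $y=\phi(t_0-s)$. It is carried by the compact set

$$Y=[0,\phi(-g/2)]\cup[\phi(g/2),1].$$

Computing the quotient $\kappa(t_0+x-s)/\kappa(t_0-s)$, we find

$$\frac{\Psi(t_0+x)}{\Psi(t_0)}=G_\nu(x):=\int_Y\frac{\mathrm e^{2x}}{(1+(\mathrm e^x-1)y)^4}\,d\nu(y).$$

Suppose that no suitable $\eta$ exists. Then there are probability measures $\nu_k$ on $Y$ with $G_{\nu_k}\to1$ on $[-g/2,g/2]$. A subsequence converges weakly to a probability measure $\nu_\infty$ on $Y$. The integrand is continuous in $y$, so $G_{\nu_\infty}=1$ on this interval. With $z=\mathrm e^x-1$, this reads

$$\int_Y(1+zy)^{-4}d\nu_\infty(y)=(1+z)^{-2}\qquad\text{for small }|z|.$$

Comparison of Taylor coefficients gives, for all $n\ge0$,

$$\int_Yy^n\,d\nu_\infty(y)=\frac{6}{(n+2)(n+3)}=\int_0^1y^n\,6y(1-y)\,dy .$$

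A finite measure on $[0,1]$ is determined by its moments. Thus $d\nu_\infty=6y(1-y)\,dy$, which is impossible because $Y$ omits a neighbourhood of $1/2$. ∎

The second lemma turns a densely filled part of the spectrum into unfavourable data. Put $s_0:=\ln\|A\|^2=\max\Sigma$.

**Lemma 8.** *Let $\alpha_0=\|A\|^2$ and $q\ge1/\mathrm e$. Let $n\ge4$ be an integer, and let $b$ satisfy $\ln\alpha_N\le b-n$ and $b+n\le s_0$. If every open subinterval of $[b-n,b]$ of length $1/(5n)$ meets $\Sigma$, then*

$$\Gamma(A,\Omega)\ge\sqrt n/80 .$$

*Proof.* Put $\epsilon=1/(5n)$. Divide $[b-n,b]$ into intervals of length $\epsilon$, with interiors $J_i$. Let $d\mu_0(s)=\mathrm e^{(s-b)/n}ds$ on $[b-n,b]$.

The spectral subspaces of $A^*A$ belonging to $\exp J_i$ and to $\exp(s_0-1,s_0]$ are nonzero and mutually orthogonal. Choose in them vectors with squared norms $\mu_0(J_i)$ and $W:=4\mathrm e^{2(s_0-b)}$, respectively. Let $w$ be the sum of these vectors and set $f=Aw$.

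Then $\mu=\mu_1+\mu_2$. Here $\mu_1$ is carried by $\bigcup J_i$ and satisfies $\mu_1(J_i)=\mu_0(J_i)$, while $\mu_2$ has mass $W$ on $(s_0-1,s_0]$. Write $\Psi_k(t)=\int\kappa(t-s)\,d\mu_k(s)$, so that $\Psi=\Psi_1+\Psi_2$.

We first locate the local minimizers. Integration by parts gives

$$\Psi_0'(t)=\frac1n\Psi_0(t)+\mathrm e^{-1}\kappa(t-b+n)-\kappa(t-b).$$

For $s,s'\in J_i$, (2) implies

$$|\kappa'(t-s')-\kappa'(t-s)|\le4\epsilon\mathrm e^{2\epsilon}\kappa(t-s)\le\kappa(t-s)/n.$$

Since $\mu_1$ and $\mu_0$ give each $J_i$ the same mass, it follows that

$$\Psi_1'(t)\ge\Psi_0'(t)-\frac1n\Psi_0(t)>-\mathrm e^{2(t-b)} .$$

For $x\le-1$ we have $\kappa'(x)\ge2\tanh(1/2)(1+\mathrm e^{-1})^{-4}\mathrm e^{2x}\ge\mathrm e^{2x}/4$. Consequently,

$$\Psi_2'(t)\ge\frac W4\mathrm e^{2(t-s_0)}=\mathrm e^{2(t-b)}\qquad\text{for }t\le s_0-2 .$$

So $\Psi$ is strictly increasing on $(-\infty,s_0-2]$. Every $m\in L_{\min}$ therefore satisfies $m=\alpha_N$ or $\ln m>s_0-2$.

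Since $h\le1$, there is $\beta\in\Omega$ with $b-1<\ln\beta\le b$. By (2),

$$\psi_{\rm Q}(\beta)^2\le\mathrm e^{2\epsilon}/6+W\mathrm e^{2(b-s_0+1)}=\mathrm e^{2\epsilon}/6+4\mathrm e^2<30 .$$

If $m=\alpha_N$, restrict the integral (3) to $[b-n+1,b-2]$. This gives

$$\|u_m-u_\beta\|^2\ge(\phi(1)-\phi(-1))^2\,\frac{n-3}{\mathrm e}\ge\frac n{52}.$$

If $\ln m>s_0-2$, restrict it to $(s_0-1,s_0]$. This gives

$$\|u_m-u_\beta\|^2\ge(\phi(3)-\phi(2))^2\,W\ge0.07^2\cdot4\mathrm e^{2n}\ge\frac n{52}.$$

Thus $T(m,\beta)\ge\sqrt{n/1560}\ge\sqrt n/40$ for all $m\in L_{\min}$. Lemma 1(ii) completes the proof. ∎

**Theorem 9.** *Let $\alpha_0=\|A\|^2$ and $1/\mathrm e\le q<1$.*

*(i) For each $g>0$ there are $q_g<1$ and $C_g<\infty$, depending only on $g$, with the following property. If $\Sigma$ is $(g,\ell)$-porous and $q\ge q_g$, then*

$$C\le1+C_g\sqrt\ell\qquad\text{for all }f\text{ and all }N.$$

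*The same bound holds for $\Gamma(A,\Omega)$.*

*(ii) If $\Sigma$ is not porous, then $\Gamma(A,\Omega)\to\infty$ as $N\to\infty$.*

*(iii) Let $A$ be compact of infinite rank, and let $\lambda_1>\lambda_2>\dots$ be the distinct positive eigenvalues of $A^*A$. If $\ln(\lambda_j/\lambda_{j+1})=O(1/|\ln\lambda_j|)$, then $\Gamma(A,\Omega)\asymp\sqrt D$ as $N\to\infty$.*

*Proof.* (i) Take $\eta$ from Lemma 7 and define $q_g$ by $\ln q_g^{-1}=\min\{1,g,\eta/4\}$. Let $\beta$ descend to $m$ through the grid points $\beta=\beta_0,\beta_1,\dots,\beta_r=m$.

Consider a closed interval of length $\ell$ between $\ln\beta$ and $\ln m$. It contains a gap of length $g$. By Lemma 7, the closure of this gap contains two points at which the values of $\ln\Psi$ differ by at least $2\eta$. Since $h\le g$, each of them is within distance $h$ of a point $\ln\beta_l$ in the same closure. By (5), the values of $\ln\Psi$ at these two grid points differ by at least $2\eta-4h\ge\eta$.

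The values along the descent are nonincreasing, so these decreases accumulate:

$$\psi_{\rm Q}(\beta_l)^2\le\mathrm e^{-\eta\lfloor lh/\ell\rfloor}\psi_{\rm Q}(\beta)^2,\qquad0\le l\le r.$$

Each value of $\lfloor lh/\ell\rfloor$ occurs at most $\ell/h+1\le2\ell/h$ times. Using (8) and $c_q<2$, we obtain

$$T(m,\beta)^2\le6(q^{-1}-1)\,\frac{2\ell}{h}\,\frac1{1-\mathrm e^{-\eta}}\le\frac{24\,\ell}{1-\mathrm e^{-\eta}} .$$

This bounds $C$. The bound for $\Gamma(A,\Omega)$ follows from Theorem 3(i).

(ii) Fix $n\ge4$. Since $\Sigma$ is not porous, there is an interval $[a,a+2n+1]$ all of whose open subintervals of length $1/(5n)$ meet $\Sigma$. In particular, $a+2n\le s_0$. Lemma 8 with $b=a+n$ gives $\Gamma(A,\Omega)\ge\sqrt n/80$ whenever $\ln\alpha_N\le a$. As $n$ is arbitrary, the claim follows.

(iii) The upper bound is Theorem 3. By assumption, there is $B>0$ such that, for large $D$, each interval $(\ln\lambda_{j+1},\ln\lambda_j)$ meeting $[s_0-D,s_0-D/2]$ has length at most $B/D$. Fix $0<\theta<\min\{1/2,1/(5B)\}$. For large $D$, Lemma 8 applies with $n=\lfloor\theta D\rfloor$ and $b=s_0-D+n$. ∎

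**Remark 10.** Suppose $A$ is compact and the distinct positive eigenvalues of $A^*A$ satisfy $\lambda_{j+d}\le\theta\lambda_j$ for fixed $d$ and $\theta<1$. Then $\Sigma$ is $(\ell/(d+1),\ell)$-porous with $\ell=\ln\theta^{-1}$. On fine grids, (12) and (13) therefore hold without any logarithm. An example is the backward heat equation on an interval.

For an operator of rank $r$, the set $\Sigma$ is $(1,r+1)$-porous. On fine grids this gives $C=O(\sqrt r)$, however small $\alpha_N$ is.

Part (iii) covers $\lambda_j=j^{-r}$, $r>0$, and the integration operator on $L^2(0,1)$.

The restriction $q\ge q_g$ in (i) cannot be dropped. The operator of Section 4 has a porous $\Sigma$, but its gaps have exactly the length of the grid step.

## 6. Further developments: a candidate set without the logarithm

By Theorem 6(iii), a factor independent of $N$ sometimes requires more than $K$ candidates. We now use only as many as the given data require, up to a change in the constant.

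Fix $\tau>0$ and put

$$I_j:=\{i\in\{0,\dots,N\}:\ T(\alpha_i,\alpha_j)\le\tau\},\qquad j=0,\dots,N.$$

By (3), $\|u_\alpha-u_\beta\|$ increases as $\alpha$ moves away from $\beta$ in either direction. So $I_j$ is an interval of integers containing $j$. We apply the classical greedy method for meeting a family of intervals with the fewest points (cf. [5]).

**Construction of $L_\tau$.** Initially $L_\tau$ is empty and all intervals $I_j$ are unmarked. Select an unmarked interval with the smallest right endpoint $r$. Add $\alpha_r$ to $L_\tau$ and mark all intervals containing $r$. Repeat until every interval is marked.

The construction uses only the elements $u_{\alpha_j}$ and the numbers $\psi_j$.

**Theorem 11.** *For arbitrary $A$, $f$, $\Omega$ and $\tau>0$, the following statements hold.*

*(i) The set $L_\tau$ is $(1+\tau)$-pseudooptimal:*

$$\min_{\alpha\in L_\tau}e(\alpha)\le(1+\tau)\min_{\alpha\in\Omega}e_1(\alpha).$$

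*Under the respective assumptions of Theorem 3(ii), estimates (12) and (13) hold with $L_\tau$ and $1+\tau$ in place of $L_{\min}$ and $C$.*

*(ii) We have $|L_\tau|\le K+1+6c_qD/\tau^2$. If $\tau\ge C-1$, then $|L_\tau|\le K$.*

*(iii) Every set $V\subset H$ that is $(\tau/4)$-pseudooptimal for the same data $f$ satisfies $|V|\ge|L_\tau|$.*

*Proof.* (i) Each $I_j$ contains the index of an element of $L_\tau$, so Lemma 1(i) applies. The proof of Theorem 3(ii) carries over unchanged.

For the other two parts, observe that the selected intervals are pairwise disjoint. Indeed, suppose one interval is selected later than another whose right endpoint is $r$. The later interval has right endpoint at least $r$ and does not contain $r$, so it lies entirely to the right of $r$. There are thus $|L_\tau|$ disjoint selected intervals. Any set of indices meeting all $I_j$ has at least $|L_\tau|$ elements.

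(ii) If $\tau\ge C-1$, the indices of $L_{\min}$ meet all $I_j$, which proves the second claim. For the first, put

$$n=\Big\lfloor\frac{\tau^2}{6(q^{-1}-1)}\Big\rfloor+1,\qquad P=L_{\min}\cup\{\alpha_i\in\Omega:\ n\text{ divides }i\}.$$

A descent from $\alpha_j$ to a local minimizer reaches $P$ in at most $n-1$ steps. By (9), the index reached belongs to $I_j$. Therefore

$$|L_\tau|\le|P|\le K+1+N/n\le K+1+6c_qD/\tau^2 .$$

(iii) Let $I_j$ and $I_k$ be different selected intervals. Then $k\notin I_j$ and $j\notin I_k$, whence

$$\|u_{\alpha_j}-u_{\alpha_k}\|>\tau\max\{\psi_j,\psi_k\}\ge\frac\tau2\psi_j+\frac\tau2\psi_k .$$

So the closed balls with centres $u_{\alpha_j}$ and radii $\tau\psi_j/2$, taken over the selected intervals, are pairwise disjoint. By Lemma 1(ii), each of them contains an element of $V$. ∎

Theorem 6(iii) shows that the term of order $D/\tau^2$ in (ii) is needed. The lower bounds for $|V|$ combine the idea behind Bakushinskii's theorem [1], that one data vector is compatible with different solutions, with a standard packing argument. Estimation by lists of candidates is also studied in statistics [3, 12].

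**Remark 12.** For centred random noise, the comparison can be made with the true mean square error. Suppose $\mathbb E(f-f_*)=0$ and $\mathbb E\|f-f_*\|^2<\infty$, and fix $\beta\in\Omega$. By (6),

$$\mathbb E\,\psi_{\rm Q}(\beta)^2\le\|u_\beta^+-u_*\|^2+\mathbb E\|u_\beta-u_\beta^+\|^2=\mathbb E\,e(\beta)^2 .$$

For each realization, $\min_{L_\tau}e\le e(\beta)+\tau\psi_{\rm Q}(\beta)$. Minkowski's inequality then gives

$$\Big(\mathbb E\min_{\alpha\in L_\tau}e(\alpha)^2\Big)^{1/2}\le(1+\tau)\min_{\beta\in\Omega}\big(\mathbb E\,e(\beta)^2\big)^{1/2}.$$

The same argument applies to $L_{\min}$, with $\sqrt{6c_qD}$ in place of $\tau$.

In conclusion, the worst-case loss caused by restricting the parameter to $L_{\min}$ has order $\sqrt{\ln(\alpha_0/\alpha_N)}$. On fine grids it is bounded exactly when the logarithmic spectrum is porous, and for every operator it becomes a prescribed constant if $L_\tau$ is used. All these statements concern the best member of a candidate set. They do not identify that member, and so they do not conflict with [1]. We have not determined the exact leading constant of $\sup_A\Gamma(A,\Omega)$, and the compactness argument of Lemma 7 does not give explicit values of $q_g$ and $C_g$.
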